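# The Fisher information of the empirical distribution without the Gaussian approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much Fisher information the histogram of a correlated time series carries. The known formula comes from replacing the law of the histogram by a Gaussian. We prove that it gives the exact information rate for stationary ergodic processes whose score and counts have regular martingale approximations, at all sample sizes outside a set of logarithmic density zero. No mixing or aperiodicity is needed. There are no exceptional sizes if the errors in the conditional central limit theorem are square summable over dyadic times. The exponent two is sharp: we construct a binary process with an asymptotically Gaussian histogram for which the formula gives zero, although along a subsequence the histogram retains asymptotically all of the information. For Markov chains and master equations we obtain the exact rate on countable alphabets, with no assumption on relaxation times.

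## I. Introduction

Consider a record $X_1,\dots,X_N$ of a stationary process whose law depends on a parameter $\theta$. The precision of estimators built from the whole record is limited by its Fisher information $F_N^{\rm (all)}$, which has been computed for wide classes of correlated processes [1, 2]. Often only the empirical distribution (ED) is kept,

$$q=C_N/N,\qquad (C_N)_x=\#\{1\le i\le N:X_i=x\}.$$

The relevant quantity is then

$$F_N^{\rm (emp)}=\sum_{c:\,P_\theta(C_N=c)>0}\frac{[\partial_\theta P_\theta(C_N=c)]^2}{P_\theta(C_N=c)} .\tag{1}$$

The main result of Smiga, Radaelli, Binder and Landi [3] is the formula

$$F_N^{\rm (emp)}\simeq N\,\dot p^{\rm T}\big(\mathbb P+\Psi\mathbb P+\mathbb P\Psi^{\rm T}\big)^{-1}\dot p .\tag{2}$$

Here $p$ is the law of one outcome, $\dot p=\partial_\theta p$, $\mathbb P={\rm diag}\,p$, and

$$\Psi_{xy}=\sum_{k=1}^{N-1}(1-k/N)\,[P(X_k=x|X_0=y)-p_x].$$

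They assume that $q$ is approximately Gaussian and compute the Fisher information of that Gaussian. The extension to quantum instruments [4] uses the same approximation.

A central limit theorem does not justify this step. It describes the counts at resolution $\sqrt N$, whereas Eq. (1) depends on every digit. The Cramér–Rao inequality, applied to linear functions of $q$, shows only that the right side of Eq. (2) is a lower bound. The question is whether the remaining digits carry information of order $N$.

For independent summands, questions of this kind are answered by conditional limit theorems [5, 6]. These rest on local limit estimates, which also exist for well-behaved Markov chains [7], so the finite-state case is within reach of classical methods. Local limit theorems can fail for general stationary processes [8], and we know of no matching upper bound in that setting.

### A. Summary of the main results

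We prove the upper bound by an entropy argument and determine how far it extends. The hypotheses are given in Sec. II and the theorems in Sec. III. Section IV covers sample means and histograms of finite sequences. Section V contains examples, including one for which Eq. (2) is false. The proofs are in the appendices.

**Table I.** Main results. The rate $f$ is that of Eq. (2), and $w_n$ is the error in the conditional central limit theorem, Eq. (4).

| Process | Hypotheses | Exact information in the ED |
|---|---|---|
| General | (A1)–(A3) | $Nf+o(N)$ on a set of logarithmic density one |
| General | also $\sum_jw_{2^j}^2<\infty$ | $Nf+o(N)$ for all $N$ |
| Countable Markov chain or master equation | regular, finite activity and Fisher rate | Eq. (8) |
| Binary example | (A1)–(A3), $\sum_jw_{2^j}^\nu<\infty$ for all $\nu>2$ | $f=0$, yet $F^{\rm (emp)}_N\sim F^{\rm (all)}_N\sim N/3$ on a set of upper density one |

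Several ingredients are borrowed. Reading an entropy increment as a mutual information comes from the theory of random walks [9]. Benjamini, Duminil-Copin, Kozma and Yadin combined it with logarithmic entropy growth in stationary environments [10]. Sharp entropy asymptotics for independent lattice sums appear in Ref. [11]. Our Lemma 2 is a discrete form of Föllmer's drift bound [12], and related methods give entropic central limit theorems [13]. The new step is to show that the coarse value of the histogram already accounts for the whole entropy increment, which leaves nothing for the fine digits.

## II. Scores and counts of a stationary process

Let the alphabet have $d<\infty$ letters. To allow for hidden variables, let $(Z_i)_{i\in\mathbb Z}$ be a stationary ergodic process on a standard Borel space, with $X_i$ a fixed function of $(Z_i,Z_{i-1},\dots)$. One may take $Z=X$. We write $\mathcal F_n=\sigma(Z_i:i\le n)$. Expectations are taken at one interior value of $\theta$, and $\|\cdot\|$ is the $L^2$ norm.

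By *martingale differences* we mean a square-integrable sequence $\xi_i=\xi(Z_i,Z_{i-1},\dots)$ with $E[\xi_i|\mathcal F_{i-1}]=0$. We assume the following.

**(A1)** There are variables $S_N$ with $\partial_\theta P_\theta(\mathcal E)=E[S_N1_{\mathcal E}]$ for every event $\mathcal E$ determined by $X_1,\dots,X_N$, and martingale differences $s_i$ with $\|S_N-\sum_{i=1}^Ns_i\|=o(\sqrt N)$.

**(A2)** There are martingale differences $D_i\in\mathbb R^d$ with $\|C_N-Np-\sum_{i=1}^ND_i\|=o(\sqrt N)$.

**(A3)** The matrix $\Sigma=\lim_N{\rm Cov}(C_N)/N$ has rank $r\ge1$, and ${\rm var}(v\cdot C_N)$ is bounded whenever $\Sigma v=0$.

Condition (A1) says that the score is asymptotically additive. For finite-valued $Z$, it holds by the triangle inequality if the scores $\partial_\theta\log P_\theta(Z_1|Z_0,\dots,Z_{-n})$ converge in $L^2$ with error $o(n^{-1/2})$. This covers finite Markov order. It also covers finite hidden Markov models, on including the hidden state in $Z$.

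Condition (A2) is the usual route to the central limit theorem. By the theorem of Maxwell and Woodroofe [14], it holds if

$$\sum_n n^{-3/2}\,\|E[C_n-np\,|\,\mathcal F_0]\|<\infty .\tag{3}$$

Condition (A3) is automatic when $r=d-1\ge1$, since the counts add up to $N$. This is the case in which the matrix in Eq. (2) has an invertible limit.

Let $\Sigma^+$ be the pseudo-inverse of $\Sigma$. Choose an $r\times d$ matrix $V$ with $V^{\rm T}V=\Sigma^+$ and $V\Sigma V^{\rm T}=I_r$, and put $T_n=V(C_n-np)$. We measure the distance from Gaussianity by

$$w_n^2=E\,\mathcal W_2^2\Big({\rm Law}(T_n/\sqrt n\mid\mathcal F_0),\ \mathcal N(0,I_r)\Big),\tag{4}$$

where $\mathcal W_2$ is the quadratic Wasserstein distance. Rates for this quantity are studied in Ref. [15]. Under (A2), $w_n\to0$ (Appendix A).

## III. Exact information in the empirical distribution

### A. General process

A set $\mathcal S$ of positive integers has logarithmic density one if $\sum_{n\le N,\,n\in\mathcal S}1/n\sim\log N$.

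**Theorem 1.** *Assume (A1)–(A3), and let $f=\dot p^{\rm T}\Sigma^+\dot p$.*

*(a) We have $\liminf_NF_N^{\rm (emp)}/N=f$, and*

$$F_N^{\rm (emp)}/N\to f\tag{5}$$

*along a set of logarithmic density one. This set depends only on the law of $Z$ at the given $\theta$.*

*(b) If $\sum_jw_{2^j}^2<\infty$, then Eq. (5) holds along all integers.*

Since the set does not depend on the direction in which the law is perturbed, polarization gives the same result for Fisher matrices.

For $r=d-1$, the rate $f$ agrees with Eq. (2). Indeed, the matrix there equals ${\rm Cov}(C_N)/N+pp^{\rm T}$ [3], which tends to the invertible matrix $\Sigma+pp^{\rm T}$. The kernel of $\Sigma$ consists of the constant vectors, so we can solve $\Sigma b=\dot p$ with $p\cdot b=0$. Then $(\Sigma+pp^{\rm T})b=\dot p$, and both rates equal $\dot p\cdot b$.

The proof starts by removing the part of the score that is linear in the counts. By (A1), $ES_N=0$ and

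$$F_N^{\rm (emp)}=\|E[S_N|C_N]\|^2,\qquad N\dot p=E[S_N(C_N-Np)].$$

Dividing the second identity by $N$ and letting $N\to\infty$ gives $\dot p=E[s_1D_1]$. Set

$$\beta=V\dot p,\qquad R_N=\sum_{i=1}^N(s_i-\beta\cdot VD_i).$$

Then $|\beta|^2=f$, and the increments of $R$ are uncorrelated with the $VD_i$. Since $S_N=\beta\cdot T_N+R_N+o(\sqrt N)$ in $L^2$,

$$F_N^{\rm (emp)}=Nf+\|E[R_N|C_N]\|^2+o(N).\tag{6}$$

We control the middle term through the *entropy deficit*

$$\delta_n=\frac r2\log n-H(C_n|\mathcal F_0),\tag{7}$$

where $H$ is the Shannon entropy. Appendix A shows that an excess of order $N$ in Eq. (6) forces a definite drop of $\delta$ between times $\varepsilon N$ and $N$. The deficit is bounded below and can rise only slowly, so such drops are rare. Under the hypothesis of (b), the deficit converges and the drops stop.

That hypothesis is mild. Let $\alpha(n)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\mathcal F_0$ and $B\in\sigma(X_i:i\ge n)$. Appendix B proves the following.

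**Corollary.** *Assume (A1), $\Sigma\ne0$ and $\alpha(n)=O(n^{-a})$. Equation (5) holds along all integers if $a>1$ and $r=d-1$, or if $a>2$. In particular, it holds for every differentiable finite hidden Markov model with $\Sigma\neq0$ and an irreducible aperiodic hidden chain.*

### B. Discrete- and continuous-time Markov processes

For Markov processes, a different argument allows infinite alphabets and arbitrarily slow relaxation. In particular, $\Sigma$ need not exist.

Consider an irreducible, stationary, non-explosive chain on a countable alphabet, observed at times $0\le t\le\tau$. For each allowed transition $e=(y\to x)$, let $k_e$ be its probability $Q_{xy}$ in discrete time, or its rate $W_{xy}$ in continuous time. Put

$$m_e=k_ep_y,\qquad a_e=\partial_\theta\log k_e .$$

Let $K_e$ count the transitions $e$, and let $L_y$ be the time spent at $y$ during $[0,\tau)$. Define

$$\mu_e=k_eL_y,\qquad M(b)=\sum_eb_e(K_e-\mu_e).$$

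We call the model *regular* if the law of the trajectory is differentiable in quadratic mean with the usual score $\partial_\theta\log p_{X_0}+M(a)$, and if $\sum_x\partial_\theta Q_{xy}=0$ in discrete time. The Fisher information of any statistic is then the second moment of the conditional expectation of this score given the statistic [16].

For a function $g$ of the state, write $\nabla g_e=g_x-g_y$ in continuous time, and $\nabla g_e=g_x-\sum_zg_zQ_{zy}$ in discrete time.

**Theorem 2.** *For a regular model with $\sum_em_e<\infty$ and $\sum_em_ea_e^2<\infty$,*

$$\lim_{\tau\to\infty}\frac{F_\tau^{\rm (emp)}}{\tau}=\sup_{g\ {\rm bounded}}\frac{\big(\sum_em_ea_e\nabla g_e\big)^2}{\sum_em_e(\nabla g_e)^2},\tag{8}$$

*with the convention $0/0=0$.*

The proof, in Appendix C, uses the classical formula for the law of the transition counts [17, 18]. Conditional expectations of scores given the transition counts of a countable chain are considered in Ref. [19]. Here only the occupations are given.

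On a finite alphabet, put $v=(1-Q^{\rm T})g$ in discrete time, or $v=-\mathbb W^{\rm T}g$ in continuous time, where $\mathbb W$ is the rate matrix. Differentiating the steady-state equation shows that the numerator in Eq. (8) is $(v\cdot\dot p)^2$. Since $M(\nabla g)=v\cdot L+O(1)$, the denominator is $v^{\rm T}\Sigma v$, with $\Sigma=\lim{\rm Cov}(L)/\tau$. Every $v$ arises in this way up to an additive constant. The supremum is therefore $\dot p^{\rm T}\Sigma^+\dot p$, which confirms the Markov formulas of Ref. [3].

## IV. Sample means and finite sequences

The proof of Theorem 1 uses only that $C_N$ is a sum of integer vectors determined by the outcomes. It therefore applies to $BC_N$ for any integer matrix $B$ with $B\Sigma B^{\rm T}\ne0$. The hypotheses are inherited, with $w_n$ increased by at most $O(n^{-1/2})$.

Consider a sample mean $J\cdot q$. The differences $J_x-J_{x_0}$ generate a free abelian subgroup of $\mathbb R$. Let the columns of $B$ be their coordinates in a basis of that group. The exact value of the sample mean is equivalent to $BC_N$. In the sense of Theorem 1, its Fisher information therefore satisfies

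$$F_N^{\rm (avg)}/N\to(B\dot p)^{\rm T}(B\Sigma B^{\rm T})^+B\dot p .$$

For commensurate differences this is the Gaussian value $(J\cdot\dot p)^2/J^{\rm T}\Sigma J$. For rationally independent differences the mean determines the histogram, and the rate is $f$.

Histograms of words of a fixed length are covered by treating each word as one outcome. Their covariance has additional null directions, which (A3) allows. For hidden Markov models the Corollary applies to every word length.

## V. Examples

### A. Thermal oscillator

The oscillator of Ref. [3] has infinitely many levels, with

$$W_{n+1,n}=\gamma\bar N(n+1),\qquad W_{n,n+1}=\gamma(\bar N+1)(n+1).$$

Take $\theta=\bar N$, so that $a_e=1/\bar N$ for upward jumps and $a_e=1/(\bar N+1)$ for downward jumps. Opposite jumps have equal flux $m_e$, and the gradients are dense among the functions that are odd under reversal of the jump.

The odd part of $a$ has modulus $1/[2\bar N(\bar N+1)]$, and $\sum_em_e=2\gamma\bar N(\bar N+1)$. Equation (8) gives the rate $\gamma/[2\bar N(\bar N+1)]$. The value found in Ref. [3] is thus exact, even when the occupation times of all levels are known perfectly.

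### B. A Gaussian histogram that loses no information

**Theorem 3.** *There is a family of stationary ergodic binary processes, indexed by $\theta\in(-1,1)$, with the following properties.*

*(i) For every $\theta$, $p=(\tfrac12,\tfrac12)$, and $\sqrt N(q_1-\tfrac12)$ converges in law and in variance to $\mathcal N(0,1/12)$.*

*(ii) At $\theta=0$, (A1)–(A3) hold and $\sum_jw_{2^j}^\nu<\infty$ for every $\nu>2$.*

*(iii) At $\theta=0$, $F_N^{\rm (emp)}\sim F_N^{\rm (all)}\sim N/3$ along a set of upper natural density one.*

Equation (2) gives zero for this process. Hence logarithmic density cannot be replaced by natural density in Theorem 1(a), and the exponent in Theorem 1(b) cannot be raised.

The construction, in Appendix D, adds bounded corrections to a random walk on widely separated scales. Multiscale constructions are a familiar source of counterexamples to limit theorems [8]. Here the corrections write the score into digits of the count that the central limit theorem does not see.

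## VI. Conclusions

Asymptotic normality of a histogram does not determine its Fisher information. Under (A1)–(A3), the Gaussian formula is nevertheless exact on almost all time scales, because any excess must be paid for by a drop in the entropy deficit. Square-summable errors exclude the exceptional scales, and summability of higher powers does not.

We have not obtained a rate of convergence in Eq. (5). For quantum measurement records without a classical hidden Markov representation, (A1) must be checked separately.

## Appendix A: Proof of Theorem 1

### 1. Preliminaries

Let $M_n$ be a sum of $n$ vector martingale differences. Almost surely, the law of $M_n/\sqrt n$ given $\mathcal F_0$ converges weakly to the centered Gaussian with the covariance of one difference [20]. By the ergodic theorem, $E[|M_n|^2|\mathcal F_0]/n$ converges in $L^1$ to the second moment of that Gaussian. The squared Wasserstein distance between the two laws thus tends to zero in probability and is uniformly integrable. It therefore tends to zero in mean.

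Write $\sigma=\|R_1\|$. Define $\tilde w_n$ as in Eq. (4) for the pair $(T_n,R_n)$ and the law $\mathcal N(0,I_r)\otimes\mathcal N(0,\sigma^2)$. The preceding paragraph and (A2) give $w_n\le\tilde w_n\to0$. They also show that $R_n^2/n$ is uniformly integrable. The triangle inequality gives

$$1-2w_n\le\frac{E|T_n|^2}{rn}\le(1+w_n)^2.\tag{9}$$

Adding an independent uniform point of the unit cube to $C_n$ turns its entropy into a differential entropy. Since Gaussians maximize the latter,

$$H(C_n)\le\tfrac12\log\det\big[2\pi e\,({\rm Cov}(C_n)+I_d/12)\big]\le\tfrac r2\log n+O(1).$$

The last step uses (A3) and Hadamard's inequality in an eigenbasis of $\Sigma$. Hence $\inf_n\delta_n>-\infty$.

### 2. Three inequalities

Fix $1\le m<N$ and $t>0$. Let $U=T_N+\sqrt t\,G$, where $G$ is a standard Gaussian vector independent of $Z$. Define

$$\mathcal I=H(C_N|U,\mathcal F_0)-H(C_N|U,\mathcal F_{N-m})\ge0,$$

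$$\mathcal D=E\,{\rm KL}\big({\rm Law}(U|\mathcal F_0)\,\big\|\,\mathcal N(0,(N+t)I_r)\big).$$

Thus $\mathcal I$ is the information that the exact counts give about the first $N-m$ steps, beyond that given by the blurred counts $U$ and the past.

**Lemma 1.** $\ \mathcal I\le\delta_m-\delta_N+r(w_m+w_N)+\dfrac{rt}{2m}+\mathcal D.$

*Proof.* Let $h$ denote differential entropy. For every $k$, symmetry of mutual information gives

$$H(C_N|\mathcal F_k)-H(C_N|U,\mathcal F_k)=h(U|\mathcal F_k)-h(\sqrt t\,G).$$

By additivity of the counts and stationarity, $H(C_N|\mathcal F_{N-m})=H(C_m|\mathcal F_0)$. Subtracting the cases $k=0$ and $k=N-m$ yields

$$\mathcal I=\frac r2\log\frac Nm+\delta_m-\delta_N-h(U|\mathcal F_0)+h(U|\mathcal F_{N-m}).$$

By the definition of $\mathcal D$ and Eq. (9),

$$h(U|\mathcal F_0)=\frac r2\log[2\pi(N+t)]+\frac{E|T_N|^2+rt}{2(N+t)}-\mathcal D\ \ge\ \frac r2\log(2\pi eN)-rw_N-\mathcal D .$$

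The Gaussian entropy bound and Eq. (9) give

$$h(U|\mathcal F_{N-m})\le h(U-T_{N-m})\le\frac r2\log\big[2\pi e\,(m(1+w_m)^2+t)\big]\le\frac r2\log(2\pi em)+rw_m+\frac{rt}{2m}.$$

Combining the last three displays proves the lemma. ∎

**Lemma 2.** *If $N=n_1+\dots+n_l$ with positive integers $n_i$, and $n_{l+1}=t$, then*

$$\mathcal D\le\sum_{i=1}^l\frac{n_i}{2n_{i+1}}\,w_{n_i}^2 .$$

*Proof.* Put $N_i=n_1+\dots+n_i$. Take independent uniform variables $u_i$, independent of $Z$ and $G$, and let $\mathcal G_i=\sigma(\mathcal F_{N_i},u_1,\dots,u_i)$.

Optimal couplings can be chosen measurably [21, Cor. 5.22]. By stationarity, there are therefore $\mathcal G_i$-measurable vectors $\Gamma_i$, with law $\mathcal N(0,n_iI_r)$ given $\mathcal G_{i-1}$, such that the errors $\varepsilon_i=T_{N_i}-T_{N_{i-1}}-\Gamma_i$ satisfy $E|\varepsilon_i|^2=n_iw_{n_i}^2$.

We attach each error to the next Gaussian. With $\Gamma_{l+1}=\sqrt t\,G$ and $\varepsilon_0=0$,

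$$U=\sum_{i=1}^{l+1}(\Gamma_i+\varepsilon_{i-1}).$$

Given $\mathcal G_{i-1}$, the $i$th summand has law $\mathcal N(\varepsilon_{i-1},n_iI_r)$. Its relative entropy with respect to $\mathcal N(0,n_iI_r)$ is $|\varepsilon_{i-1}|^2/(2n_i)$. The field $\mathcal G_{i-1}$ contains $\mathcal F_0$ and determines the earlier summands. By convexity, conditioning only on these cannot increase the mean relative entropy. The chain rule, followed by data processing for the sum, gives the claim. ∎

**Lemma 3.**

$$\frac{E\big|E[R_N|C_N]\big|}{\sqrt N}\le\sigma\sqrt{m/N}+\sigma\sqrt{2\mathcal I}+\tilde w_N\big(1+\sigma\sqrt{N/t}\big).$$

*Proof.* Let $\varphi$ be the sign of $E[R_N|C_N]$. Put $\psi=E[\varphi|U,\mathcal F_0]$ and $\psi'=E[\varphi|U,\mathcal F_{N-m}]$. Then

$$E[\varphi R_N]=E[(\varphi-\psi)(R_N-R_{N-m})]+E[(\psi'-\psi)R_{N-m}]+E[\psi R_N].$$

The first term is at most $\sigma\sqrt m$, since $\|\varphi-\psi\|\le1$. Pinsker's inequality gives $\|\psi'-\psi\|^2\le2\mathcal I$, so the second term is at most $\sigma\sqrt{2N\mathcal I}$.

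In the third term, average over $G$. This replaces $\psi$ by $\bar\psi(T_N)$, where the $\mathcal F_0$-measurable function $\bar\psi$ is bounded by one and is $t^{-1/2}$-Lipschitz. Couple $(T_N,R_N)/\sqrt N$, at $L^2$ distance $\tilde w_N$, with Gaussians $(\Gamma,\Gamma')$ that are independent of each other and of $\mathcal F_0$. Since $E[\bar\psi(\sqrt N\Gamma)\Gamma']=0$,

$$|E[\bar\psi(T_N)R_N]|\le\|R_N-\sqrt N\Gamma'\|+\sigma\sqrt{N/t}\,\|T_N-\sqrt N\Gamma\| .$$

Both norms are at most $\sqrt N\tilde w_N$. ∎

### 3. Drops of the deficit are rare

Use Lemmas 1 and 2 with $l=1$ and $t=Nw_N$, which is positive because $T_N$ is discrete. Since $\mathcal I\ge0$,

$$\delta_N\le\delta_m+3r(w_m+w_N)\qquad(m\le N\le2m).\tag{10}$$

Let $x_j=\delta_{2^{j+1}}-\delta_{2^j}$. By Eq. (10), the positive part of $x_j$ tends to zero. The partial sums of the $x_j$ are bounded below. Consequently $\sum_{j\le J}|x_j|=o(J)$.

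The nonnegative numbers

$$y_j=\sum_{k=0}^j2^{k-j}|x_k|$$

then also satisfy $\sum_{j\le J}y_j=o(J)$. By the Koopman–von Neumann lemma, $y_j\to0$ along a set $\mathcal J$ of natural density one. The set $\mathcal S=\bigcup_{j\in\mathcal J}[2^j,2^{j+1})$ has logarithmic density one, and its definition does not involve the score.

Now assume the hypothesis of (b). For $1\le j<J$, put $i=\lfloor j/2\rfloor$, $m=2^j$, $N=2^J$ and $t=2^i$. Use the partition $N=2^{J-1}+\dots+2^{i+1}+2^i+2^i$ in Lemma 2. Lemma 1 then gives

$$\delta_{2^J}\le\delta_{2^j}+r(w_{2^j}+w_{2^J})+r2^{i-j-1}+\sum_{k\ge i}w_{2^k}^2 .$$

Thus $\sup_{J>j}\delta_{2^J}\le\delta_{2^j}+o(1)$. Being bounded below, $\delta_{2^j}$ converges to a finite limit. So $y_j\to0$, and we may take $\mathcal S$ to be all positive integers.

### 4. End of the proof

Fix $i\ge1$ and $\eta>0$. Let $N\to\infty$ in $\mathcal S$, with $2^j\le N<2^{j+1}$, and choose $m=2^{j-i}$ and $t=\eta N$. By Eq. (10),

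$$\delta_m-\delta_N\le\delta_m-\delta_{2^{j+1}}+o(1)\le2^iy_j+o(1)=o(1).$$

Lemmas 1 and 2, with $l=1$, give $\limsup\mathcal I\le r2^i\eta$. By Lemma 3,

$$\limsup\frac{E|E[R_N|C_N]|}{\sqrt N}\le\sigma2^{-i/2}+\sigma\sqrt{r2^{i+1}\eta}.$$

Let $\eta\to0$ and then $i\to\infty$. We obtain $E[R_N|C_N]/\sqrt N\to0$ in $L^1$ along $\mathcal S$. Uniform integrability of $R_N^2/N$ and Jensen's inequality give convergence in $L^2$. Equation (6) now proves Eq. (5), and it also gives $F_N^{\rm (emp)}\ge Nf+o(N)$ for all $N$. ∎

## Appendix B: Proof of the Corollary

We use the standard inequality $|{\rm Cov}(\xi,\zeta)|\le16\alpha(n)$ for complex variables bounded by one, measurable with respect to $\mathcal F_0$ and $\sigma(X_i:i\ge n)$ respectively. It gives

$${\rm Cov}(C_n)=n\Sigma+O\Big(\sum_k\min(k,n)\alpha(k)\Big).\tag{11}$$

The error is bounded if $a>2$, so (A3) holds in both cases of the Corollary. From now on we may assume $1<a<2$.

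Let $Y_i$ be one coordinate of the $i$th centered increment of the counts. For $1\le i\le k$,

$$\big|E\big[E[Y_i|\mathcal F_0]\,E[Y_k|\mathcal F_0]\big]\big|=\big|E\big[E[Y_i|\mathcal F_0]\,Y_k\big]\big|\le16\alpha(k).$$

Hence $\|E[C_n-np|\mathcal F_0]\|^2=O(n^{2-a})$. This proves Eq. (3), and so (A2).

It remains to bound $w_n$. Fix $2<\nu<\min(3,2a)$. Yokoyama's theorem [22] states that partial sums of a bounded centered stationary sequence have $\nu$th absolute moment $O(n^{\nu/2})$ if $\sum_kk^{\nu/2-1}\alpha(k)<\infty$. It applies to $T_n$.

Divide $[1,n]$ into $k=\lfloor n^{1/8}\rfloor$ blocks of length $b=\lfloor n/k\rfloor-g$, each preceded by a gap of length $g=\lfloor n^{1/4}\rfloor$. Omitting the gaps and the remainder changes $T_n/\sqrt n$ by $O(n^{-1/8})$.

Apply the covariance inequality $k$ times. The conditional characteristic function of the remaining sum is then within $16k\alpha(g)$, in $L^1$, of $(Ee^{iu\cdot T_b/\sqrt n})^k$. By Taylor expansion and Eq. (11),

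$$Ee^{iu\cdot T_b/\sqrt n}=e^{-|u|^2/(2k)}+O\Big((1+|u|)^4\big[(g+b^{2-a})/n+k^{-\nu/2}\big]\Big).$$

Hence, for some $c>0$ and uniformly in $u$,

$$E\Big|E[e^{iu\cdot T_n/\sqrt n}|\mathcal F_0]-e^{-|u|^2/2}\Big|=O\big((1+|u|)^4n^{-c}\big).$$

Convolve both laws in Eq. (4) with $\mathcal N(0,\varepsilon^2I_r)$, where $\varepsilon\le1$. By Fourier inversion, the resulting densities $\rho,\rho'$ satisfy $E\sup|\rho-\rho'|=O(n^{-c}\varepsilon^{-r-4})$. Use $\mathcal W_2^2\le2\int|x|^2|\rho-\rho'|$ [21, Thm. 6.15] and split the integral at $|x|=1/\varepsilon$. With the moment bound for the outer part,

$$w_n^2=O\big(\varepsilon^2+n^{-c}\varepsilon^{-2r-6}+\varepsilon^{\nu-2}\big).$$

Taking $\varepsilon$ to be a small negative power of $n$ shows that $w_n$ decays polynomially, so Theorem 1(b) applies. The stated hidden Markov models satisfy (A1) and have exponentially decaying $\alpha(n)$. ∎

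## Appendix C: Proof of Theorem 2

### 1. Gradients and cycles

We work in $\ell^2(m)$, where $\|b\|_m^2=\sum_em_eb_e^2$. The martingale isometry gives $\|M(b)\|^2\le\tau\|b\|_m^2$, with equality for gradients $\nabla g$ and their limits.

Form a multigraph with one edge for each allowed transition. In continuous time its vertices are the states. In discrete time, use two copies of each state, and let $y\to x$ join the departure copy of $y$ to the arrival copy of $x$. A *cycle* $c$ is the signed indicator of a finite simple cycle, with sign $+1$ or $-1$ according to the direction in which each edge is traversed.

If $b$ is orthogonal to $c/m$ for every cycle, its sum around each cycle vanishes. It is then the difference of a potential on the vertices. Truncating that potential approximates $b$ in $\ell^2(m)$, by dominated convergence. So any vector orthogonal to all differences of bounded potentials lies in the closed span of the $c/m$.

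Let $a'$ be the projection of $a$ on the closure of $\{\nabla g:g\text{ bounded}\}$. The right side of Eq. (8) is $\|a'\|_m^2$. In continuous time, differences of bounded potentials are exactly these gradients. In discrete time, each is a gradient plus a function of the departure state, and such functions are orthogonal to both $a$ and $a'$. In either case, $a-a'$ lies in the closed span of the $c/m$.

For bounded $g$, the variable $M(\nabla g)$ is a function of the ED up to bounded endpoint terms. Hence $E[M(a')|q]=M(a')+o(\sqrt\tau)$ in $L^2$. The initial term of the score has bounded norm, and the field $\mathcal Q=\sigma(L,X_0,X_\tau)$ determines $q$. It therefore suffices to prove, for each cycle $c$, that

$$\|E[M(c/m)|\mathcal Q]\|=o(\sqrt\tau).\tag{12}$$

### 2. Summation by parts

Given $\mathcal Q$, the transition counts have law

$$\rho(K)\ \propto\ \mathcal T(K)\prod_e\frac{\mu_e^{K_e}}{K_e!}.\tag{13}$$

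Here $\mathcal T(K)$ is the sum of $\prod_{e\in\text{tree}}K_e$ over the spanning trees of the visited set directed towards $X_\tau$. The nonnegative integer array $K$ is supported on the visited set. It has a prescribed difference of arrivals and departures at each state, and in discrete time both numbers are prescribed.

We recall the derivation [17, 18]. With $n_y$ departures from $y$, the BEST theorem on Euler trails gives

$$\mathcal T(K)\,n_{X_\tau}!\prod_{y\ne X_\tau}(n_y-1)!\Big/\prod_eK_e!$$

state sequences, each of weight $\prod_ek_e^{K_e}$. In discrete time $n_y=L_y$ is fixed, and Eq. (13) follows. In continuous time, the holding times contribute $L_y^{n_y-1}/(n_y-1)!$ for $y\neq X_\tau$ and $L_y^{n_y}/n_y!$ for $y=X_\tau$. The remaining exponential factor depends only on $L$, which again gives Eq. (13).

For $e$ in the cycle, put $\kappa_e=(K_e-\mu_e)/\sqrt\tau$. Fix $B>0$. Let $\chi(K)$ be the product of $\chi_0(\kappa_e/B)$ over the cycle, where $\chi_0(x)=\min\{1,(2-|x|)_+\}$. Let $\mathcal E\in\mathcal Q$ be the event that $\mu_e\ge\tau m_e/2$ on the cycle. By the ergodic theorem, $P(\mathcal E)\to1$.

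Suppose $\mathcal E$ occurs, $\chi(K)\neq0$ and $\tau$ is large. Then $K$ and $K+c$ have the same support and satisfy the same constraints. Each monomial of $\mathcal T$ changes by a factor $1+O(1/\tau)$, uniformly in the visited set. Thus

$$\frac{\rho(K+c)}{\rho(K)}=\big(1+O(1/\tau)\big)\prod_{c_e=1}\frac{\mu_e}{K_e+1}\prod_{c_e=-1}\frac{K_e}{\mu_e}=1-\sum_ec_e\frac{K_e-\mu_e}{\mu_e}+O_B(1/\tau).$$

A shift of the summation variable gives

$$E[\chi(K-c)|\mathcal Q]=E\big[\chi(K)\,\rho(K+c)/\rho(K)\,\big|\,\mathcal Q\big].$$

Also $|\chi(K-c)-\chi(K)|\le|c|/(B\sqrt\tau)$, where $|c|$ is the length of the cycle. Multiplying by $\sqrt\tau$, we obtain

$$\Big|E\Big[1_{\mathcal E}\,\chi(K)\sum_ec_e\kappa_e\frac\tau{\mu_e}\,\Big|\,\mathcal Q\Big]\Big|\le\frac{|c|}B+O_B(\tau^{-1/2}).$$

The ratios $\tau/\mu_e$ are bounded on $\mathcal E$ and converge to $1/m_e$. The $\kappa_e^2$ are uniformly integrable, by the martingale central limit theorem and constancy of their means. So, as $\tau\to\infty$ and then $B\to\infty$, the variable inside the conditional expectation approaches $M(c/m)/\sqrt\tau$ in $L^2$. This proves Eq. (12). ∎

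## Appendix D: Proof of Theorem 3

Symbols introduced in this appendix are local to it.

### 1. Construction

*Level* $j\ge1$ consists of $M_j=2^{2^j}$ *channels*, and each channel consists of $16^j$ *scales*. Number all scales $k=1,2,\dots$ in order of level. For scale $k$ of level $j\le k$, set

$$\ell_k=2^{10k^2},\qquad m_k=4^{-j}\ell_k^2,\qquad h_k=2^{-7j}\ell_k .$$

Each of these is a strictly increasing sequence of powers of two. Let $L_j$ be the largest $\ell_k$ in level $j$, and put

$$n_j=L_j^8,\qquad P_j=4^jn_j,\qquad\Lambda_j=\frac1{j\sqrt{n_j}} .$$

Choose $\lambda_k$ within $2^{-j}/(jn_j)$ of $\Lambda_j$, so that $1,\lambda_1,\lambda_2,\dots$ are rationally independent.

Take the following independent variables, for $t\in\mathbb Z$ and $k\ge1$:

- fair bits $\xi_t\in\{0,1\}$;
- signs $\epsilon_t=\pm1$ with mean $\theta$;
- uniform variables $\phi_k$ and $u_{k,t}$ in $[0,1]$;
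- a uniform 2-adic integer $\omega$.

Define walks with $A_0=B_0=0$ and increments $A_t-A_{t-1}=\xi_t-\tfrac12$ and $B_t-B_{t-1}=\epsilon_t$. The phase of scale $k$ is

$$\Theta_k(t)=\phi_k+A_t/\ell_k-\lambda_kB_t\pmod1 .$$

The clock $\omega+t$ determines three things.

- The *$k$-blocks* are the intervals $[t,t+m_k)$ with $\omega+t\equiv0\pmod{m_k}$.
- The *$k$-slots* are the times with $\omega+t\equiv h_k/2\pmod{h_k}$. Different scales have disjoint slots.
- One channel of level $j$ is *active* at time $t$, namely the one numbered $\lfloor((\omega+t)\bmod M_jP_j)/P_j\rfloor$. Activity is constant on the blocks of that level.

A $k$-block starting at $t$ is *marked* if its channel is active and

$$u_{k,t}<\tfrac12[1+\cos2\pi\Theta_k(t)].\tag{14}$$

On unmarked blocks let $g_k=0$. On a marked block, let $g_k$ rise from zero by one at each of the first $\ell_k/2$ slots, and fall by one at each of the last $\ell_k/2$ slots. We call the first and last $h_k\ell_k/2$ times of a block its *ramps*. Together they occupy a fraction $2^{-5j}$ of the block.

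Since the slots are disjoint, $\Delta_t=\sum_k[g_k(t)-g_k(t-1)]$ lies in $\{0,\pm1\}$. The process $X$ is the concatenation of the triples

$$\big(\xi_t,\ 1\{\Delta_t=1\},\ 1\{\Delta_t\ne-1\}\big),$$

with $X_1$ placed at an independent uniform position of triple $1$. If $X_i$ belongs to triple $t$, let $Z_i$ consist of its position in the triple together with $\big(\omega+t,\Theta(t),\xi_t,\epsilon_t,(u_{k,t})_k\big)$.

The pair $(\omega+t,\Theta(t))$ is a random walk on a compact abelian group, started from Haar measure. By rational independence, no nontrivial character equals one on its steps. The walk, together with its steps and the $u_{k,t}$, is therefore stationary and ergodic. So is $Z$, which is a tower of height three over it.

Each triple sums to $\xi_t+1+\Delta_t$. Stationarity and dominated convergence give $E\Delta_t=0$, so $p=(\frac12,\frac12)$. Write $C$ for the number of ones in $X_1,\dots,X_N$, and let $n=\lfloor N/3\rfloor$. Then

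$$C-N/2=A_n+G_n+O(1),\qquad G_n=\sum_k[g_k(n)-g_k(0)].\tag{15}$$

### 2. Gaussian fluctuations

For every $\theta$, the variable $\zeta=g_k(n)-g_k(0)$ satisfies

$$E|\zeta|\le\frac{n\ell_k}{m_kM_j},\qquad|\zeta|\le1+\frac n{h_k},\qquad E\zeta^2\le\frac{\ell_k^2}{M_j}.$$

With $b_k^2=2^{7j+1}/M_j$, these bounds imply

$$\frac{\|\zeta\|}{\sqrt n}\le b_k\min\Big(\frac n{m_k},\frac{m_k}n\Big)^{1/2}+h_k^{-1/2}\,1\{n<h_k\}.$$

Write $m_k=2^{i_k}$, with distinct integers $i_k$. Summing over $k$ gives

$$\max_{2^i\le n<2^{i+1}}\frac{\|G_n\|}{\sqrt n}\le4\cdot2^{-i/2}+\sqrt2\sum_kb_k2^{-|i-i_k|/2}.\tag{16}$$

For every $\nu>2$,

$$\sum_kb_k^\nu=\sum_j16^jM_j\,(2^{7j+1}/M_j)^{\nu/2}<\infty .$$

By Young's convolution inequality, the right side of Eq. (16) is in $\ell^\nu$ as a sequence in $i$. In particular, $\|G_n\|=o(\sqrt n)$.

Equation (15) now gives (i) and (A3). It also gives (A2), where the martingale difference for the number of ones is $\xi_t-\frac12$ at the first position of triple $t$, and zero elsewhere. The walk $A_n-A_1$ is independent of $\mathcal F_0$, and its Wasserstein error decays polynomially by Appendix B. Thus

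$$w_N=O\big(\|G_n\|/\sqrt N+N^{-c}\big)$$

for some $c>0$, which proves the summability in (ii).

### 3. The score

Let $\mathcal E$ be determined by $X_1,\dots,X_N$. It does not involve $\epsilon_t$ for $t>n+2$. For $i\ge0$, it involves $\epsilon_{-i}$ only through the marks of blocks that contain time $1$ and have $m_k>i$.

Reversing $\epsilon_{-i}$ moves the threshold in Eq. (14) by at most $2\pi\lambda_k$. Whatever the other signs are, it changes $1_{\mathcal E}$ with probability at most

$$\iota_i=2\pi\sum_{k:\,m_k>i}\lambda_k .$$

Likewise, any change of the signs with $i\ge i_0$ changes $1_{\mathcal E}$ with probability at most $\sum_{i\ge i_0}\iota_i$. In level $j$ we have $\lambda_k\le2L_j^{-4}$ and $\sum_km_k\le2\cdot4^{-j}L_j^2$. Therefore

$$\sum_i\sqrt{\iota_i}\le\sum_km_k\sqrt{2\pi\lambda_k}<\infty .$$

As in the proof of Russo's formula, change the means of the signs from $0$ to $\theta$ one at a time. This writes $[P_\theta(\mathcal E)-P_0(\mathcal E)]/\theta$ as a series over $t\le n+2$. Its $t$th term tends to $E[\epsilon_t1_{\mathcal E}]$ as $\theta\to0$, and is bounded by $\iota_{-t}$ for $t\le0$. By dominated convergence, at $\theta=0$ we may take

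$$S_N=B_{n+2}+\sum_{i\ge0}E[\epsilon_{-i}|X_1,\dots,X_N].$$

The $i$th summand is bounded by one and has $L^1$ norm at most $\iota_i$. Its $L^2$ norm is thus at most $\sqrt{\iota_i}$, and $\|S_N-B_n\|=O(1)$.

This proves (A1), with $s_i=\epsilon_t$ at the first position of triple $t$, and zero elsewhere. It also gives

$$F_N^{\rm (emp)}\le F_N^{\rm (all)}\le N/3+o(N).\tag{17}$$

### 4. Reading the score from the count

Take $\theta=0$ and $n_j\le n\le jn_j$, and let $j\to\infty$. The corresponding values of $N$ form a set of upper density one. Write ${\rm e}(x)=e^{2\pi ix}$. For each channel $\mathcal K$ of level $j$, define the function of the histogram

$$Y_{\mathcal K}=16^{-j}\sum_{k\in\mathcal K}{\rm e}\big((C-N/2)/\ell_k\big).$$

We discard the values of $\omega$ for which time $0$ or time $n$ lies in a ramp of an active scale of level at least $j$. We also discard those for which the active channel of level $j$ changes during $[0,n]$. The discarded probability is at most

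$$2\sum_{j'\ge j}16^{j'}2^{-5j'}+j4^{-j}\to0 .$$

Let $d_k(t)=-1$ if the $k$-block containing $t$ is marked, and $d_k(t)=1$ otherwise. Fix $k$ in level $j$. In Eq. (15), the scales above $k$ contribute multiples of $\ell_k$, and those below contribute $O(2^{-j}\ell_k)$. With $z_k={\rm e}(A_n/\ell_k)$, we therefore have

$${\rm e}\big((C-N/2)/\ell_k\big)=z_k\,d_k(0)\,d_k(n)+O(2^{-j}).\tag{18}$$

By Fourier inversion, the binomial variable $A_n+n/2$ modulo $L_j$ is within total variation distance $L_j\cos^n(\pi/L_j)\to0$ of the uniform law. Under that law, both $z_k$ and $z_k^2$ have mean zero given the residue modulo $\ell_{k-1}$. By Azuma's inequality, the average of either sequence over a channel exceeds $2^{-j}$ in modulus with probability at most $4\exp(-4^{j-1})$.

Since $M_j\exp(-4^{j-1})\to0$, all these averages are at most $2^{-j}$ with probability tending to one. In particular, $Y_{\mathcal K}=O(2^{-j})$ simultaneously for all inactive channels.

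For the active channel, condition on $\omega$, $\xi$ and $\epsilon$. The products $d_k(0)d_k(n)$ are then independent over $k$. Times $0$ and $n$ lie in different $k$-blocks, starting at $t_k$ and $t_k'$, say. Averaging over the $u_{k,t}$ and $\phi_k$ gives the conditional mean

$$\tfrac12\cos2\pi[\Theta_k(t_k')-\Theta_k(t_k)].$$

Given $\omega$, the bracket differs from $A_n/\ell_k-\Lambda_jB_n$ by a term of mean modulus at most

$$\sqrt{m_k}/\ell_k+2\lambda_k\sqrt{m_k}+n|\lambda_k-\Lambda_j|=O(2^{-j}).$$

Moreover,

$$\tfrac12z_k\cos2\pi(A_n/\ell_k-\Lambda_jB_n)=\tfrac14{\rm e}(\Lambda_jB_n)+\tfrac14z_k^2\,{\rm e}(-\Lambda_jB_n).$$

The channel average of $z_kd_k(0)d_k(n)$ has conditional variance at most $16^{-j}$. Combining this with Eq. (18) and the bound on the average of $z_k^2$, the active channel satisfies

$$4Y_{\mathcal K}={\rm e}(\Lambda_jB_n)+O_P(2^{-j}).$$

Choose the channel with the largest $|Y_{\mathcal K}|$, and set $\hat B=\arg Y_{\mathcal K}/(2\pi\Lambda_j)$, with the argument in $(-\pi,\pi]$. This channel is the active one with probability tending to one. Since $\Lambda_jB_n=O_P(j^{-1/2})$, the argument does not wrap around, and

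$$\hat B-B_n=O_P\big(j2^{-j}\sqrt{n_j}\big)=o_P(\sqrt n).$$

Truncate $\hat B$ at a large multiple of $\sqrt n$ and use the uniform integrability of $B_n^2/n$. Since $\hat B$ is a function of $C$, this gives $\|B_n-E[B_n|C]\|=o(\sqrt n)$. Hence $F_N^{\rm (emp)}=N/3+o(N)$ along the chosen set. Together with Eq. (17), this proves (iii). ∎
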